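# Estimating Frequency Moments of Data Streams from Flat Linear Sketches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ganguly (2004) estimated the frequency moment $F_k$, for integers $k>2$, from a hash table of $O(n^{1-\frac1{k-1}})$ counters. Later algorithms reach the optimal exponent $1-2/k$ by subsampling or rescaling the items. We ask what the best estimator can achieve without this step. Call a linear sketch with $m$ rows *flat* if each of the $n$ items has leverage score $O(m/n)$, as in Ganguly's table with fully random hashing. For every fixed $p>2$ and every fixed approximation factor, we determine how many rows a flat sketch needs to estimate $F_p$. For non-negative inputs the answer is $\Theta(n^{1-\frac1{p-1}})$ if $p$ is an integer and $\Theta(n/\log^3 n)$ otherwise. For signed inputs it is $\Theta(n^{1-\frac1{p-1}})$ if $p$ is an even integer and $\Theta(n/\log n)$ otherwise.

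The lower bounds allow arbitrary estimators. They exceed the best previous bound for these sketches, $\Omega(n^{1-2/p}\log n)$, by a polynomial factor. We count real-valued rows and do not charge for randomness. The inputs are real vectors or, when the sketch matrix is integral, integer vectors of unrestricted size.

## 1 Introduction

A stream of updates $(l,v)$, each adding $v$ to the frequency of an item $l\in\{1,\dots,n\}$, defines a vector $f$. Its $p$-th frequency moment is $F_p=\sum_l|f_l|^p$. Throughout, $p>2$ is a fixed real number. We consider *non-negative* inputs, for which deletions never exceed insertions, and arbitrary *signed* inputs. A linear sketch maintains $Af$ for a random $m\times n$ matrix $A$.

The study of frequency moments began with Alon, Matias and Szegedy [1]. For integers $k>2$, Ganguly [10] multiplied each frequency by a random $k$-th root of unity, hashed the items into buckets, and added the $k$-th powers of the buckets. This takes $O(n^{1-\frac1{k-1}})$ counters on non-negative inputs. Coppersmith and Kumar [9] had reached the same exponent with a different sketch. Indyk and Woodruff [12] then obtained the exponent $1-2/p$ for all real $p>2$, and $O(n^{1-2/p}\log n)$ rows are now known to suffice [2, 3].

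These later algorithms change the data structure. They subsample the stream or multiply the items by heavy-tailed weights, so that a few items are observed much more closely than the rest. They therefore leave open what the original table contains. *Could a better estimator obtain the exponent $1-2/k$ from it? Could one handle non-integer moments, or odd moments of signed vectors?*

We answer these questions for all flat sketches. These are the sketches in which no item has more than a constant times its share $m/n$ of the leverage (Section 2.1). For every fixed approximation factor, the optimal number of rows is as follows.

| | non-negative inputs | signed inputs |
|---|---|---|
| $p$ an even integer | $\Theta(n^{1-\frac1{p-1}})$ | $\Theta(n^{1-\frac1{p-1}})$ |
| $p$ an odd integer | $\Theta(n^{1-\frac1{p-1}})$ | $\Theta(n/\log n)$ |
| $p$ not an integer | $\Theta(n/\log^3 n)$ | $\Theta(n/\log n)$ |

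The table has three consequences.

1. *The exponent belongs to the sketch.* For fixed accuracy, the algorithm of [10] is optimal up to a constant among all flat sketches and all estimators.
2. *Its two hypotheses are necessary.* A flat sketch needs nearly linear size once $p$ is not an integer, or once $p$ is odd and negative frequencies are allowed. Non-negativity is then worth a polynomial factor for odd $p$, and a factor of order $\log^2 n$ for non-integer $p$.
3. *Collisions can still be undone.* Every $F_p$ with $p>2$ can be recovered from one table whose buckets each mix $\Theta(\log n)$ items, together with one extra counter. For non-negative inputs the buckets can mix $\Theta(\log^3n)$ items. We know of no earlier flat sketch with $o(n)$ rows for non-integer $p>2$.

**Lower bounds.** Andoni, Nguyen, Polyanskiy and Wu [4] proved that every linear sketch for signed real inputs needs $\Omega(n^{1-2/p}\log n)$ rows. Ganguly and Woodruff [11] studied the dependence on accuracy and confidence. We know of no stronger bound for flat sketches, or even for a single hash table with an unrestricted estimator. Our lower bounds also constrain sketches that are not flat. For example, on non-negative real inputs and for non-integer $p$, every sketch must with constant probability give some item leverage $\Omega(1/\log^3n)$.

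**Other Related Work.** A split between even and non-even exponents is known for Schatten norms [14, 20]. Yang [20] obtains it by bounding Fisher information along a moment-preserving path, and Section 3.5 uses a path of this kind. Bubeck and S. Ganguly [5] compare a projected product measure with a Gaussian in terms of the entries of the projection. Lemma 8 is a higher-order comparison between two non-Gaussian laws.

Pairing moment matching with polynomial approximation is a standard method for non-smooth functionals in statistics [6, 13, 19]. Taking roots of an empirical characteristic function comes from the study of aggregated data [15]. Wang [18] uses Fourier decompositions to estimate moments under hash collisions, in a subsampled sketch. The Chebyshev approximation in Section 3.2 is due to Newman and Rivlin [16].

Section 2 describes the estimators and states the results. Section 3 proves them, and Section 4 concludes.

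## 2 An overview of the method

A *sketch* is a random matrix $A\in\mathbb R^{m\times n}$ together with an estimator, which may be any measurable function of $Af$ and the random choices. A complex counter counts as two rows. The sketch *$K$-approximates* $F_p$ if, for each input $f$, its estimate lies in $[F_p/K,\,KF_p]$ with probability at least $2/3$. We assume throughout that $n$ is sufficiently large.

### 2.1 Flat sketches and roots of unity

Let $P$ be the orthogonal projection onto the row space of $A$. The *leverage score* of item $l$ is $P_{ll}$. It equals the maximum of $y_l^2/\|y\|_2^2$ over non-zero $y$ in the row space. Thus a counter that reads only $s$ sampled items gives one of them leverage at least $1/s$. The scores sum to the rank of $A$.

Put $\lambda(A)=\max_lP_{ll}$. A sketch is *$\mu$-flat* if $\lambda(A)\le\mu m/n$ with probability at least $0.9$. This is the usual incoherence condition [7].

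**Lemma 1.** *Suppose that the columns $a_l$ of $A$ are independent unit vectors with $\mathbf E[a_la_l^T]=I/m$, and that $m\le n/(9\ln n)$. Then $\lambda(A)\le2m/n$ with probability $1-o(1)$.*

After scaling, the lemma covers fully random CountSketch [8] with any number of tables, and dense random sign matrices. It also covers any number of copies of the fully random table of [10], which is
$$Z_b=\sum_{l:\,h(l)=b}x_lf_l\quad(b=1,\dots,B),\qquad Y=\operatorname{Re}\sum_bZ_b^k .$$
Here $h$ is a random hash function and the $x_l$ are independent uniform $k$-th roots of unity. We use the result of [10] in the following form.

**Lemma 2.** *Let $k\ge3$ be an integer, $L\ge1$ and $B=\lceil Ln^{1-\frac1{k-1}}\rceil$. For every $f\in\mathbb R^n$, $\mathbf E(Y-\sum_lf_l^k)^2=O(F_k^2/L)$.*

### 2.2 Recovering moments from a balanced hash table

Fix $0<\delta\le1/4$, and choose parameters according to the class of inputs.

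- *Signed inputs.* The load $s$ is the largest odd integer at most $\delta\ln n$. The $\sigma_l$ are independent random signs, and $\chi(z)=\cos z$.
- *Non-negative inputs.* The load is $s=\lfloor\delta\ln^3n\rfloor$. All $\sigma_l$ equal $1$, and $\chi(z)=e^{-z}$.

Add fewer than $s$ dummy items of frequency zero, so that $s$ divides $n$. Partition the items uniformly at random into $B=n/s$ buckets of size $s$. The sketch stores $Z_b=\sum_{l\in b}\sigma_lf_l$ for each bucket. It also stores $G=\langle g,f\rangle$ for an independent standard Gaussian vector $g$.

The extra counter fixes the scale. If $G=0$, the estimate is $0$. Otherwise the estimator divides all counters by $\nu=100|G|/\sqrt n$ and multiplies its final answer by $\nu^p$. For $f\neq 0$, we have $0.01\le|G|/\sqrt{F_2}\le3$ with probability at least $0.98$. Condition on such a $g$. The rescaled vector then satisfies $300^{-2}n\le F_2\le n$, and hence
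$$F_1\le n,\qquad F_2\le n,\qquad F_p\ge300^{-p}n. \tag{1}$$

Define
$$\phi(t)=\frac1n\sum_l\chi(tf_l),\qquad Y(t)=\frac1B\sum_b\chi(tZ_b).$$
Since $Y(t)$ is close to $\phi(t)^s$, we estimate $\phi$ by an $s$-th root. For signed inputs this turns an error of about $n^{-1/2}$ into one of about $n^{-1/(2s)}$, which is small when $s\le\delta\ln n$. For non-negative inputs we use the root only for $t\lesssim\sqrt{(\ln n)/s}$. Chebyshev extrapolation extends this range by a factor of order $\ln n$, which explains the load $\ln^3n$.

**Lemma 3.** *Assume (1). The counters determine a bounded function $\hat\phi$ such that, for all $t>0$,*
$$\mathbf E|\hat\phi(t)-\phi(t)|\le n^{-1/10}+\Delta(t),\qquad\text{where}\quad\int_0^\infty\Delta(t)\,t^{-p-1}dt\le\eta(\delta).$$
*Here $\eta(\delta)$ does not depend on $n$ or $f$, and it tends to $0$ as $\delta\to0$.*

Let $J=\lceil p\rceil+1$ and expand $\kappa(z)=(1-\chi(z))^J=\sum_{j=0}^J\beta_j\chi(jz)$. Put
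$$c_p^{-1}=\int_0^\infty\kappa(z)z^{-p-1}dz,\qquad\tau=s^{-(p+3)},\qquad R(x)=c_p\int_0^\tau\kappa(t|x|)\,t^{-p-1}dt .$$
With $\hat\phi(0)=1$, the estimate is
$$\hat F=\sum_bR(Z_b)+nc_p\int_\tau^\infty\sum_{j=0}^J\beta_j\hat\phi(jt)\,t^{-p-1}dt. \tag{2}$$
The first term accounts for the large frequencies and the second for the rest.

**Lemma 4.** *Assume (1). Then $\mathbf E|\hat F-F_p|\le(C\eta(\delta)+o(1))F_p$, where $C$ depends only on $p$.*

### 2.3 What a sketch of small leverage cannot see

The hard inputs are two product distributions with very different $p$-th moments. For $p=k$, their coordinates agree in the first $k-1$ moments. In the other cases they agree in about $\log n$ moments.

**Theorem 5.** *Fix $p>2$ and $K>1$. There is $c>0$ with the following property. Suppose that a sketch with $m$ rows satisfies $\lambda(A)\le\lambda$ with probability at least $0.9$.*

(a) *If $p$ is an integer and the sketch $K$-approximates $F_p$ on $[0,\infty)^n$, then $m\lambda^{p-2}\ge c$.*

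(b) *If $p$ is not an even integer and the sketch $K$-approximates $F_p$ on $\mathbb R^n$, then $\lambda\ge c/\ln n$.*

(c) *If $p$ is not an integer and the sketch $K$-approximates $F_p$ on $[0,\infty)^n$, then $\lambda\ge c/\ln^3n$.*

*If the row space of $A$ always has a basis of integer vectors, the same conclusions follow from correctness on integer inputs of unrestricted size.*

Together with the estimators above, this gives the main result.

**Theorem 6.** *Fix $p>2$, $K>1$ and $\mu\ge2$. The least number of rows of a $\mu$-flat sketch that $K$-approximates $F_p$, on $[0,\infty)^n$ or on $\mathbb R^n$, has the order shown in the table of Section 1.*

## 3 Analysis

**Notation: Constants and projections.** The constants $C$ may depend on $p$ and $K$, but not on $n$, $P$ or $\delta$. We write $\mathrm{TV}$ for total variation distance. A projection $P$ of rank at most $m$ with diagonal at most $\lambda$ satisfies
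$$|P_{il}|\le\lambda,\qquad\sum_lP_{il}^2=P_{ii}\le\lambda,\qquad\sum_{i,l}P_{il}^2\le m. \tag{3}$$

**Overview of the analysis.** Sections 3.1–3.3 prove the upper bounds. Section 3.4 constructs the basic hard distributions. Section 3.5 proves Theorem 5(a), and Section 3.6 proves parts (b) and (c). Section 3.7 treats integer inputs and completes the proof of Theorem 6.

### 3.1 Flatness and the roots-of-unity estimator

*Proof (of Lemma 1).* We use the matrix Chernoff bound [17, Theorem 1.1]. If a sum of independent positive semidefinite $m\times m$ matrices of norm at most $1$ has expectation $\beta I$, then its least eigenvalue is below $\beta/2$ with probability at most $me^{-\beta/8}$.

Apply this to $AA^T=\sum_la_la_l^T$, with $\beta=n/m$. Except with probability $n^{-1/8}$, every $l$ has $P_{ll}=a_l^T(AA^T)^{-1}a_l\le2m/n$. $\square$

*Proof (of Lemma 2).* Scale so that $F_k=1$. The expansion of $\sum_bZ_b^k-\sum_lf_l^k$ consists of monomials in $t\ge2$ of the $x_l$, with all exponents below $k$. These monomials are orthonormal. Also, $t$ given items share a bucket with probability $B^{1-t}$. Hence
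$$\mathbf E\Big(Y-\sum_lf_l^k\Big)^2\le C\sum_{t=2}^k\ \sum_{e_1+\dots+e_t=k,\ e_j\ge1}B^{1-t}\prod_jF_{2e_j}.$$
We have $F_{2e}\le n^{\max(0,1-2e/k)}$. If all $2e_j\le k$, the product is therefore at most $n^{t-2}$. Otherwise it is at most $n^{(t-1)(1-2/k)}$. Both exponents are at most $(t-1)\frac{k-2}{k-1}$, so each term is at most $1/L$. $\square$

The sketch of Section 2.2 is also $2$-flat. With probability $1-O(s^3/n)$, no bucket contains two dummy items, and then the table gives each real item leverage at most $1/(s-1)$. The extra row adds $\tilde g_l^2/\|\tilde g\|_2^2$, where $\tilde g$ is the component of $g$ orthogonal to the rows of the table. With probability $1-o(1)$, this is $O((\log n)/n)$ for all $l$. The total is at most $2/s\le2m/n$.

### 3.2 Estimating the transform $\phi$

*Proof (of Lemma 3, signed inputs).* Averaging $\cos(tZ_b)$ over the signs gives $\prod_{l\in b}\cos(tf_l)$. The expected product over $j$ distinct random items differs from $\phi(t)^j$ by at most $j^2/n$, because $j$ independent draws collide with probability at most $j^2/(2n)$. Taking $j=s$ and $j=2s$ gives
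$$\mathbf E\big(Y(t)-\phi(t)^s\big)^2\le\frac1B+\frac{6s^2}n\le\frac{7s^2}n. \tag{4}$$

Let $\hat\phi(t)$ be the real $s$-th root of $Y(t)$, which is unique since $s$ is odd. For real $a,b$, checking equal and opposite signs separately shows that
$$|a^s-b^s|\ge\tfrac12\max(|a|,|b|)^{s-1}|a-b|\ge2^{-s}|a-b|^s. \tag{5}$$

If $t\le1$, then $\phi(t)\ge1-t^2F_2/(2n)\ge1/2$. So (4) and the first inequality in (5) give
$$\mathbf E|\hat\phi(t)-\phi(t)|\le2^s\cdot3s/\sqrt n\le n^{-1/10}.$$
For every $t$, the second inequality in (5) and Jensen's inequality give
$$\mathbf E|\hat\phi(t)-\phi(t)|\le2(3s/\sqrt n)^{1/s}\le2e^{-1/(3\delta)}.$$
Take $\Delta(t)=2e^{-1/(3\delta)}\mathbf 1[t>1]$ and $\eta(\delta)=e^{-1/(3\delta)}$. $\square$

*Proof (of Lemma 3, non-negative inputs).* Let $t_0=\sqrt{(\ln n)/(8s)}$, which is at most $1/4$.

*Small $t$.* Suppose that $t\le2t_0$, and put $y_l=e^{-tf_l}$. The mean of the $y_l$ is $\phi(t)\ge1-tF_1/n\ge1/2$. For $j\le2s$, the sum of $y_{l_1}\cdots y_{l_j}$ over ordered tuples of distinct indices equals $(n\phi(t))^j$ times the probability that $j$ independent draws from the law $y_l/(n\phi(t))$ are distinct. All atoms of this law are at most $2/n$. So the average over such tuples is $\phi(t)^j(1+O(s^2/n))$.

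For $t\le t_0$, apply this at $t$ and at $2t$ to obtain
$$\mathbf E\Big(\frac{Y(t)}{\phi(t)^s}-1\Big)^2\le\frac2B\Big(\frac{\phi(2t)}{\phi(t)^2}\Big)^s+O(s^2/n).$$
The variance of the $y_l$ is $\phi(2t)-\phi(t)^2\le\frac1n\sum_l(1-y_l)^2\le t^2$. The $s$-th power above is therefore at most $(1+4t^2)^s\le\sqrt n$. Since $|z^{1/s}-1|\le|z-1|$ for $z\ge0$,
$$\mathbf E\big|Y(t)^{1/s}-\phi(t)\big|\le n^{-1/5}\qquad(0\le t\le t_0). \tag{6}$$
In this range we set $\hat\phi(t)=Y(t)^{1/s}$.

*Large $t$.* For $t>t_0$, put $D=\lfloor(\ln n)/12\rfloor$, $N=\lceil tD/t_0\rceil$ and $h=t/N$. Then $Dh\le t_0$ and $N\le2tD/t_0$.

Let $S$ be a sum of $N$ random signs, and let $T_j$ be the Chebyshev polynomials. The identity $\cos^N\theta=\mathbf E\cos(S\theta)$ says that $y^N=\mathbf E\,T_{|S|}(y)$. Define
$$q(y)=\mathbf E\big[T_{|S|}(y)\,\mathbf 1[|S|\le D]\big]=\sum_{j=0}^Dq_jy^j .$$
By Hoeffding's inequality, on $[0,1]$ we have
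$$|q(y)-y^N|\le2e^{-D^2/(2N)}\le2e^{-\Lambda/t},\qquad\Lambda=Dt_0/4 .$$
The recurrence $T_{j+1}=2yT_j-T_{j-1}$ gives $\sum_j|q_j|\le3^D\le n^{1/10}$.

Substitute $y=e^{-hf_l}$ and average over $l$. This shows that $\sum_jq_j\phi(jh)$ is within $2e^{-\Lambda/t}$ of $\phi(t)$. Set $\hat\phi(t)=\sum_jq_jY(jh)^{1/s}$. By (6), the required bound holds with $\Delta(t)=2e^{-\Lambda/t}$. Finally,
$$\int_0^\infty\Delta(t)\,t^{-p-1}dt=2\Gamma(p)\Lambda^{-p}=O(\delta^{p/2}),$$
because $\Lambda=\Omega(\delta^{-1/2})$. $\square$

### 3.3 From the transform to $F_p$

*Proof (of Lemma 4).* A change of variable gives $|x|^p=c_p\int_0^\infty\kappa(t|x|)t^{-p-1}dt$. Summing over the items,
$$F_p=\sum_lR(f_l)+nc_p\int_\tau^\infty\sum_j\beta_j\phi(jt)\,t^{-p-1}dt .$$
By Lemma 3, the integral terms here and in (2) differ in expected absolute value by at most $Cn(n^{-1/10}\tau^{-p}+\eta(\delta))$. Since $1/\tau$ is polylogarithmic, (1) bounds this by $(C\eta(\delta)+o(1))F_p$.

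It remains to compare $\sum_bR(Z_b)$ with $\sum_lR(f_l)$. We have $0\le\kappa(z)\le Cz^{p+1}$ for all $z\ge0$, and
$$R(x)=c_p|x|^p\int_0^{\tau|x|}\kappa(z)z^{-p-1}dz .$$
Hence $0\le R(x)\le C\tau|x|^{p+1}$ and $|R'(x)|\le C\tau|x|^p$.

Let $a\ge a'$ be the two largest values of $|f_l|$ in bucket $b$. Then $|Z_b|\le sa$ and $\big||Z_b|-a\big|\le sa'$. Therefore
$$\Big|R(Z_b)-\sum_{l\in b}R(f_l)\Big|\le C\tau s^{p+1}a^pa'\le C\tau s^{p+1}\sum_{l\ne l'\in b}|f_l|^p|f_{l'}| .$$
Two items share a bucket with probability at most $s/n$. Summed over the buckets, the expected error is thus at most $C\tau s^{p+2}F_pF_1/n\le CF_p/s$. $\square$

### 3.4 Hard distributions

Call random inputs $X,X'$ *separated* if there is a constant $\gamma>0$ such that $F_p(X)<\gamma n$ and $F_p(X')>K^2\gamma n$ with probability $1-o(1)$. Compare the estimate with $K\gamma n$. If the sketch is correct, this test distinguishes $X$ from $X'$ with advantage $1/3-o(1)$. Since $AX$ and $PX$ determine each other,
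$$\mathbf E_A\,\mathrm{TV}(PX,PX')\ge1/3-o(1).$$
In the setting of Theorem 5, it follows that
$$\text{some projection }P\text{ satisfying (3) has }\ \mathrm{TV}(PX,PX')\ge1/5. \tag{7}$$

Let $u$ be the probability density proportional to $e^{-x-1/x}$ on $(0,\infty)$, extended by zero. It is a Schwartz function. For a density $\pi$, write $\psi_a=\pi^{(a)}/(a!\,\pi)$ on its support, so that $\psi_0=1$. For all densities used below, $\psi_a$ has mean zero under $\pi$ when $a\ge1$.

**Lemma 7.** (i) *For $\pi=u$ and all $a\ge1$, $\int\psi_a^2\,u\le C_0^a(a!)^2$, where $C_0$ is an absolute constant.*

(ii) *For all real $q>2$ and $L>0$, there is a density $v\ge u/2$ such that $v-u\in C_c^\infty((0,\infty))$, $\int x^qv\ge L$, and $\int x^j(v-u)=0$ for all integers $0\le j<q$.*

*Proof.* (i) On the complex disc $|z-x|\le\min(1,x)/5$, the analytic continuation of $u$ satisfies $|u(z)|\le2e^{1/(4x)}u(x)$. Cauchy's estimate gives
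$$|\psi_a(x)|\le2\cdot5^a\max(1,x^{-a})\,e^{1/(4x)} .$$
Square this, multiply by $u$, and use $x^{-2a}e^{-1/(2x)}\le4^a(2a)!\le16^a(a!)^2$.

(ii) For the integers $0\le j<q$, choose $\zeta_j\in C_c^\infty((1,2))$ with $\int x^i\zeta_j=\mathbf 1[i=j]$ for all integers $0\le i<q$. Let $b$ be a smooth density supported in $(0,1)$. Put
$$v=u+2LM^{-q}\Big(b(\cdot-M)-\sum_jb_j\zeta_j\Big),\qquad b_j=\int x^jb(x-M)\,dx .$$
The required moments agree. As $M\to\infty$, each $M^{-q}b_j$ tends to zero. So for large $M$ we have $v\ge u/2$ and $\int x^qv\ge L$. $\square$

### 3.5 Lower bound for integer moments

Let $p=k$ be an integer, and take $v$ from Lemma 7 with $q=k$. Let $X$ and $X'$ have independent coordinates with densities $u$ and $v$ respectively. For a large constant $L$, the law of large numbers shows that they are separated.

Theorem 5(a) is trivial if $\lambda>1/2$. Otherwise it follows from (7) and the next lemma.

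**Lemma 8.** *If $P$ satisfies (3) with $\lambda\le1/2$, then $\mathrm{TV}(PX,PX')^2\le Cm\lambda^{k-2}$.*

*Proof.* For $\theta\in[0,1]$, let $\pi=(1-\theta)u+\theta v$, and let $\xi$ have independent coordinates of density $\pi$. It suffices to prove
$$\Big|\frac{d}{d\theta}\mathbf E\,\Phi(\xi)\Big|\le C(m\lambda^{k-2})^{1/2}$$
for every smooth $\Phi$ with bounded derivatives such that $|\Phi|\le1$ and $\Phi(x)=\Phi(Px)$.

The matching moments give $v-u=\rho^{(k)}$ for some $\rho\in C_c^\infty((0,\infty))$. We have $\pi\ge u/2$, and $\pi=u$ outside a compact subset of $(0,\infty)$. So $r=\rho/\pi$ is bounded and $\psi_1,\dots,\psi_k$ have bounded second moments, uniformly in $\theta$.

*Moving the derivative to other items.* Define vectors $w_i$ by $w_{ii}=0$ and $w_{il}=P_{il}/(1-P_{ii})$ for $l\ne i$. Then $Pw_i=Pe_i$, where $e_i$ is the $i$-th unit vector. Hence the $k$-th derivatives of $\Phi$ in the directions $e_i$ and $w_i$ coincide. Integrate by parts $k$ times along $e_i$, and then $k$ times along $w_i$. This gives
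$$\frac{d}{d\theta}\mathbf E\,\Phi(\xi)=\sum_i\int\Phi(x)\,\rho(x_i)\,\partial_{w_i}^k\prod_{l\ne i}\pi(x_l)\,dx=k!\;\mathbf E\Big[\Phi(\xi)\sum_ir(\xi_i)H_i\Big],$$
where
$$H_i=\sum_{t=1}^k\frac1{t!}\sum_{a_1+\dots+a_t=k,\ a_j\ge1}\ \sum_{l_1,\dots,l_t\text{ distinct}}\ \prod_{j=1}^tw_{il_j}^{a_j}\psi_{a_j}(\xi_{l_j}).$$
There are only boundedly many choices of $(a_1,\dots,a_t)$. We fix one and bound the second moment of its contribution to $\sum_ir(\xi_i)H_i$.

Consider a sum, over tuples of distinct indices, of coefficients times products of centered functions of the corresponding coordinates. Terms with different index sets are orthogonal. So if the tuples have bounded length and the functions have bounded second moments, the sum has second moment at most $C$ times the sum of the squared coefficients. We apply this separately to the two parts of $r=(r-\mathbf Er)+\mathbf Er$.

*Matrix estimates.* Let $W_a$ be the matrix with entries $w_{il}^a$. Since $|w_{il}|\le2|P_{il}|$, (3) gives
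$$\max_i\sum_lw_{il}^{2a}\le C\lambda^{2a-1},\qquad\|W_a\|_F\le C\sqrt m\,\lambda^{a-1},\qquad\|W_a\|_{\rm op}\le C\lambda^{a-1}.$$
For the last bound with $a=1$, use $W_1=(I-\operatorname{diag}P)^{-1}(P-\operatorname{diag}P)$. For $a\ge2$, all absolute row and column sums of $W_a$ are at most $2^a\lambda^{a-1}$. Consequently $M_a=W_aW_a^T$ has entries of size at most $C\lambda^{2a-1}$, and $\|M_a\|_F\le C\sqrt m\,\lambda^{2a-2}$.

*The centered part.* The tuple $(i,l_1,\dots,l_t)$ has coefficient $\prod_jw_{il_j}^{a_j}$, which vanishes if $i$ is among the $l_j$. The squared coefficients sum to at most
$$\|W_{a_1}\|_F^2\prod_{j\ge2}C\lambda^{2a_j-1}\le Cm\lambda^{2k-t-1}\le Cm\lambda^{k-1}.$$

*The constant part.* Up to the bounded factor $\mathbf Er$, the tuple $(l_1,\dots,l_t)$ has coefficient $\sum_i\prod_jw_{il_j}^{a_j}$. If $t=1$, the squared coefficients sum to at most
$$C\sum_l(\lambda^{k-2}P_{ll})^2\le Cm\lambda^{2k-3}.$$
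If $t\ge2$, we sum the squares over all tuples, distinct or not, and obtain
$$\sum_{i,i'}\prod_{j=1}^t(M_{a_j})_{ii'}\le\|M_{a_1}\|_F\|M_{a_2}\|_F\prod_{j\ge3}C\lambda^{2a_j-1}\le Cm\lambda^{2k-t-2}.$$
Since $t\le k$, every contribution is at most $Cm\lambda^{k-2}$. The Cauchy–Schwarz inequality completes the proof. $\square$

For a single table, $\lambda\approx B/n$ and the bound is of order $B^{k-1}/n^{k-2}$. This is the reciprocal of the relative variance found in [10].

### 3.6 Lower bounds for the remaining moments

We first construct two laws whose characteristic functions agree near zero.

**Lemma 9.** *Suppose that $q>2$ is not an even integer. For every $L>0$, there are $\omega>0$ and real random variables $V,V'$ such that*
$$\mathbf E|V|^q\le1+\int x^qu,\qquad L\le\mathbf E|V'|^q<\infty,\qquad\mathbf Ee^{itV}=\mathbf Ee^{itV'}\ \text{ for }|t|\le\omega .$$

*Proof.* Take $v$ from Lemma 7, with $2L$ in place of $L$. Put $\bar u(x)=u(|x|)/2$ and $\bar v(x)=v(|x|)/2$. Let $N$ be the least even integer above $q$. The function $h=\bar v-\bar u$ has compact support. Its moments of order below $N$ vanish, the odd ones by symmetry and the even ones because $N-2<q$.

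Let $\Psi$ be a real Schwartz function whose Fourier transform is $1$ on $[-1,1]$. For $0<\omega\le1$, let $h_\omega$ be the convolution of $h$ with $\omega\Psi(\omega\,\cdot)$. Taylor's theorem and the vanishing moments give
$$|h_\omega(x)|\le C'\omega^{N+1}(1+\omega|x|)^{-q-2},$$
where $C'$ does not depend on $\omega$. Therefore $\int(1+|x|^q)|h_\omega|=O(\omega^{N-q})$, which tends to zero with $\omega$.

Since $\int h_\omega=0$, the positive and negative parts $h_\omega^\pm$ have a common mass $\alpha$. Give $V$ the density $(\bar u+h_\omega^+)/(1+\alpha)$, and give $V'$ the density $(\bar v+h_\omega^-)/(1+\alpha)$. The difference of these densities is proportional to $h-h_\omega$, whose Fourier transform vanishes on $[-\omega,\omega]$. The moment bounds hold for small $\omega$. $\square$

*Proof (of Theorem 5(b) and (c)).* Let $D=\lceil2\ln n\rceil$. Apply Lemma 9 with $q=p$ in case (b) and $q=2p$ in case (c). In both cases $q$ is not an even integer. Define
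$$\text{(b)}\quad U=\frac D\omega\sin\frac{\omega V}D,\quad M=\frac D\omega;\qquad\qquad\text{(c)}\quad U=\Big(\frac{2D}\omega\sin\frac{\omega V}{2D}\Big)^2,\quad M=\frac{4D^2}{\omega^2}.$$
Define $U'$ from $V'$ in the same way. Then $|U|,|U'|\le M$. For $j\le D$, the power $U^j$ is a trigonometric polynomial in $V$ with frequencies in $[-\omega,\omega]$. Hence $U$ and $U'$ have the same first $D$ moments.

Let $\xi$ have independent coordinates, standard Gaussian in case (b) and of density $u$ in case (c). Put $X_l=\xi_l+U_l$ and $X'_l=\xi_l+U'_l$, using independent copies of $U$ and $U'$. In case (c), both inputs are non-negative.

We have $|U|^p\le|V|^q$, and $|U|^p\to|V|^q$ as $D\to\infty$. By dominated convergence and the law of large numbers, $\frac1n\sum_l|U_l|^p\to\mathbf E|V|^q$ in probability. The same holds for $U'$ and $V'$. Minkowski's inequality now shows that $X$ and $X'$ are separated if $L$ is a large enough constant. Fixing $L$ also fixes $\omega$.

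Let $P$ satisfy (3), and replace $U_i$ by $U_i'$ one index at a time. At step $i$, condition on the other copies of $U$ and $U'$, which only translate the sketch. Put $w=Pe_i$. Then $P(\xi+U_ie_i)=P(\xi+U_iw)$, so the step costs at most $\mathrm{TV}(\xi+Uw,\ \xi+U'w)$.

Let $\Pi$ be the density of $\xi$, and expand $\Pi(\cdot-xw)$ in powers of $x$, with integral remainder of order $D$. The lower-order terms cancel, because the moments agree. Thus the step costs at most
$$\varepsilon=M^D\,\|\partial_w^D\Pi\|_1/D!\,.$$

*Case (b).* The $D$-th Hermite polynomial has second moment $D!$ under the standard Gaussian. So $\|\partial_w^D\Pi\|_1\le\|w\|_2^D\sqrt{D!}$. Using $\|w\|_2^2\le\lambda$ and $D!\ge(D/e)^D$, we get
$$\varepsilon\le(e\lambda D/\omega^2)^{D/2}.$$
This is at most $e^{-D}$ when $\lambda\le\omega^2/(e^3D)$.

*Case (c).* Here $\varepsilon=M^D\,\mathbf E|H|$, where
$$H=\sum_{a_1+\dots+a_n=D}\ \prod_lw_l^{a_l}\psi_{a_l}(\xi_l).$$
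Terms whose multi-indices $a$ have different supports are orthogonal, and at most $2^D$ multi-indices share a support. By Lemma 7(i),
$$\mathbf EH^2\le(2C_0)^D\sum_a\prod_lw_l^{2a_l}(a_l!)^2 .$$

Group the terms by the size $t$ of the support. There are at most $2^D$ ways to write $D$ as an ordered sum of $t$ positive integers. For $1\le j\le D$, we have $j!\le D^{j-1}$, and (3) gives $\sum_lw_l^{2j}\le\lambda^{2j-1}$. Also $1/t!\le e^D/D^t$. Hence
$$\mathbf EH^2\le(4C_0)^D\sum_{t=1}^D\frac{\lambda^{2D-t}D^{2(D-t)}}{t!}\le(4eC_0)^D\sum_{t=1}^D\lambda^{2D-t}D^{2D-3t}.$$
Multiplying by $M^{2D}=(2/\omega)^{4D}D^{4D}$ gives
$$\varepsilon^2\le C^D\sum_{t=1}^D(\lambda D^3)^{2D-t}.$$
This is at most $e^{-2D}$ when $\lambda D^3$ is below a small constant.

In either case, if $\lambda$ were below the claimed bound for a small enough $c$, the $n$ steps would give $\mathrm{TV}(PX,PX')\le ne^{-D}\le1/n$. This contradicts (7). $\square$

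### 3.7 Integer inputs and the main theorem

*Proof (of the last sentence of Theorem 5).* Fix $n$, and fix $A$ whose row space has an integer basis. There is a basis of the lattice $\mathbb Z^n$ whose initial vectors span $\ker A$. Let $[x]$ be the lattice point obtained by rounding down the coordinates of $x$ in this basis. Then $A[x]$ is a function of $Ax$.

If $X$ has a density, then $\mathrm{TV}([QX],\lfloor QX\rfloor)\to0$ as the scale $Q$ tends to infinity. For continuous compactly supported densities this holds because both roundings use cells of volume $1$ and bounded diameter. The general case follows by approximation in $L_1$. All our hard inputs have densities, so
$$\limsup_{Q\to\infty}\mathrm{TV}\big(A\lfloor QX\rfloor,A\lfloor QX'\rfloor\big)\le\mathrm{TV}(PX,PX').$$
Moreover, $Q^{-p}F_p(\lfloor QX\rfloor)\to F_p(X)$, and rounding preserves non-negativity. Apply the test of Section 3.4 to the rounded inputs, with threshold $Q^pK\gamma n$, and let $Q\to\infty$. By the reverse Fatou lemma, (7) still holds. The rest of the proof is unchanged. $\square$

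Some condition on $A$ is needed here, since one row with rationally independent entries determines every integer vector. The table of [10] is covered after a small change. Append the Galois conjugates of its counters, one from each complex-conjugate pair. This multiplies the number of rows by a constant. The enlarged row space has an integer basis, and Lemma 1 still applies.

*Proof (of Theorem 6).* For the lower bounds, put $\lambda=\mu m/n$ in Theorem 5. Part (a) gives $m^{p-1}\ge c(n/\mu)^{p-2}$. This bound also holds for signed inputs, since they include the non-negative ones. Parts (b) and (c) give $m\ge cn/(\mu\ln n)$ and $m\ge cn/(\mu\ln^3n)$.

For the upper bounds, first suppose that $p=k$ is an integer, and that $k$ is even or $f\ge0$. Then $\sum_lf_l^k=F_k$. Lemma 2, with a large constant $L$, and Chebyshev's inequality give a $K$-approximation. The sketch is $2$-flat by Lemma 1.

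In the other cases, use the sketch of Section 2.2, which has $B+1$ rows and is $2$-flat by Section 3.1. For $f\ne0$, condition (1) holds with probability at least $0.98$. For a small constant $\delta$, Lemma 4 and Markov's inequality then give a $K$-approximation with conditional probability at least $0.9$. $\square$

## 4 Conclusions

For fixed $p>2$ and fixed accuracy, a flat sketch of real inputs saves a polynomial factor exactly when $F_p$ is a polynomial on the class of inputs. In that case the roots-of-unity table has the optimal number of rows, up to a constant. Otherwise the optimal saving is $\Theta(\log n)$ for signed inputs and $\Theta(\log^3n)$ for non-negative inputs. Unequal treatment of the items is therefore necessary for the exponent $1-2/p$.

We have not determined the optimal dependence on the accuracy. It also remains open whether the lower bounds hold for polynomially bounded integer frequencies, and whether the new estimators work with hash functions of limited independence.
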